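\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\etal}{\textit{et al}.\ }

\begin{document}
\title{Robust Principal Component Analysis with Dependent Errors and Unbounded Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We bound the error of Principal Component Pursuit when the errors are dense, may have no moments, and may depend on each other and on the low-rank component. For an incoherent component, the bounds involve neither the size of its entries nor its singular values, and a convex refitting step is consistent in every entry. Our best bound is cubic in the rank $r$. We show that under general dependence no estimator can improve it by more than a factor of order $\log^2 r$.
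\end{abstract}

\section{Introduction}

Large panels often combine a few common factors with errors that are both fat-tailed and dependent. Idiosyncratic stock returns spill over within industries and come in bursts. Disturbances in a video affect neighboring pixels and consecutive frames together. Classical factor analysis tolerates such dependence through a bound on the eigenvalues of the error covariance (Chamberlain and Rothschild, 1983), but with fat tails there may be no covariance to bound.

Suppose we observe the $N\times T$ matrix
\[
Y=L_0+Z_0,\qquad \operatorname{rank}(L_0)\le r,
\]
where the entries of $Z_0$ have median zero. We study any solution of
\begin{equation}\label{est}
\hat L\in\arg\min_L\ \|L\|_*+\lambda\|Y-L\|_1\quad\text{s.t.}\quad \|L-L_c\|_\infty\le\alpha .
\end{equation}
With $\alpha=\infty$ this is the Principal Component Pursuit (PCP) of Cand\`es \etal(2011). With center $L_c=0$ it is the Bounded PCP of Bai and Feng (2019). Their main theorem assumes independent errors, a $\mu$-incoherent $L_0$ with $\|L_0\|_\infty\le\alpha$, and $N\asymp T$. It gives, with probability approaching one,
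\begin{equation}\label{BF}
\frac1{NT}\|\hat L-L_0\|_F^2\le C\,\frac{(\alpha\mu r)\lor(\mu^{11/3}r^3)}{N^{1/3}} .
\end{equation}
They raise the questions of whether the factor $r^3$ can be improved, what a lower bound would be, and whether entrywise consistency is possible.

We drop independence. In its place we use one number $\Lambda$, the sum of the operator norms of centered matrices that record which quantile band each error falls in. It has order at most $\sqrt{N\lor T}$ under weak dependence and can be as large as $\sqrt{NT}$ in general. Let $\sigma$ be the scale of the errors near zero and $\theta=\Lambda^2/(NT)$. We prove the following about the mean squared error.
\begin{enumerate}
\item Bounded PCP attains $(\alpha^2r^2+\sigma^2r^3)\theta$, with no incoherence condition and no restriction on $N/T$ (Theorem \ref{t1}).
\item If $L_0$ is incoherent and no row or column of errors is aligned with it, the same estimator attains $\sigma^2\mu^3r^4\theta$ however large $L_0$ is. The constraint can then be removed (Theorem \ref{t2}).
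\item After a convex refitting step this becomes $\sigma^2r^3\theta$, and the estimator is consistent in the $\ell_\infty$ norm (Theorem \ref{t3}).
\item No estimator can improve the term $\alpha^2r^2\theta$, and none can improve $\sigma^2r^3\theta$ by more than $\log^2r$, apart from constants (Theorem \ref{t4}).
\end{enumerate}
Items 2 and 3 require $\theta$ to be small relative to $\mu$ and $r$. Under the assumptions of Bai and Feng this holds, and item 3 replaces \eqref{BF} by $r^3/N$, up to a factor that diverges arbitrarily slowly. The same is true for errors such as Cauchy moving averages in both indices.

For independent errors, rates faster than \eqref{BF} are known. Elsener and van de Geer (2018) give oracle inequalities for the absolute and Huber losses over a bounded parameter set. Feng (2019) obtains $\alpha^4r\log(NT)/(N\land T)$ for fixed $r$, and dispenses with $\alpha$ under further assumptions. For symmetric errors and $N=T$, d'Orsi \etal(2021) obtain $(\alpha+\sigma)^2r/N$ with the Huber loss. Chen, Fan, Ma and Yan (2021) prove entrywise bounds for sub-Gaussian noise plus sparse outliers, under conditions on the singular values of $L_0$. When the errors are independent and $r$ is large, bounds that are linear in $r$ can be smaller than ours. Theorem \ref{t4} shows that such bounds cannot extend to general dependence.

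Dependent errors have been studied in panel quantile regression. Belloni \etal(2019) and Wang \etal(2022) allow mixing over time and keep independence across units. Liu (2026) considers serial and cross-sectional dependence in the quantile factor model of Chen, Dolado and Gonzalo (2021), and Cen \etal(2026) estimate factor models without moment conditions by a divide-and-conquer method. To our knowledge, neither magnitude-free bounds for \eqref{est} under general dependence nor the resulting rank exponents have been established before.

Section \ref{s2} extends the Bernoulli device of Bai and Feng to many scales. Section \ref{s3} builds dual certificates from it, and Section \ref{s4} derives global and row-wise optimality conditions. The upper bounds are in Section \ref{s5} and the lower bounds in Section \ref{s6}. Section \ref{s7} lists open questions. The probabilistic arguments are in the Appendix.

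\subsection*{Notation}
We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\|\cdot\|$ for the operator or Euclidean norm. The transpose of $S$ is $S^*$, and $S_i$ is its $i$th row written as a column. The symbol $\circ$ is the entrywise product, $J$ is a matrix of ones, $e_i$ is a coordinate vector, and $\mathcal P_\Gamma$ sets the entries outside $\Gamma$ to zero. Put $n=N\lor T$ and $m=N\land T$, and let $1\le r\le m$. Constants $c,C,C_1,\dots$ are positive and absolute unless stated otherwise.

\section{A Multiscale Bernoulli Device}\label{s2}

Our assumptions concern the realized matrices. Probability is used only to verify them.

\begin{assumption}\label{a1}
Let $\mathcal D=\{1/2,1/4,1/8,\dots\}$. There are $\sigma>0$, $\delta_0\in\mathcal D$ and a matrix $R$ with entries in $[-1,1]\setminus\{0\}$ such that $R_{it}Z_{0,it}\ge0$ for all $(i,t)$, and $|Z_{0,it}|\le\sigma|R_{it}|$ whenever $|R_{it}|\le2\delta_0$.
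\end{assumption}

Suppose $Z_{0,it}$ has a continuous distribution function $F_{it}$, median zero, and density at least $\underline f$ on $[-x_0,x_0]$, as in Bai and Feng (2019). Then $R_{it}=2F_{it}(Z_{0,it})-1$ is uniform on $[-1,1]$, and Assumption \ref{a1} holds almost surely with $\sigma=1/(2\underline f)$ and any $\delta_0<\underline fx_0$. The same $R$ still works, with a larger $\sigma$, if the errors are multiplied by arbitrary bounded nonnegative volatilities.

Bai and Feng mark the errors that lie between two quantiles close to the median. We mark every dyadic quantile band. For $\delta\in\mathcal D$ let
\[
M^\pm_{\delta,it}=\mathbf 1(\delta<\pm R_{it}\le2\delta),\qquad M_\delta=M_\delta^++M_\delta^-,
\]
and let $E=\sign(R)$ and $E_\delta=E-(M_\delta^+-M_\delta^-)$. Define
\begin{equation}\label{Lam}
\Lambda=\sum_{\delta\in\mathcal D}\Big(\big\|M_\delta^+-\tfrac\delta2J\big\|+\big\|M_\delta^--\tfrac\delta2J\big\|\Big).
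\end{equation}
Since $E=\sum_\delta(M_\delta^+-M_\delta^-)$, we have $\|E\|\le\Lambda$.

The device gives linear lower bounds on the loss. Put $\ell_{it}(x)=|Z_{0,it}-x|-|Z_{0,it}|$ and $\mathcal L(H)=\sum_{i,t}\ell_{it}(H_{it})$.

\begin{lem}\label{l1}
Under Assumption \ref{a1}, for all real $x$, all $|k|\le1$ and all $\delta\in\mathcal D$ with $\delta\le\delta_0$,
\begin{align}
\ell_{it}(x)&\ge-E_{it}x,\label{lin0}\\
\ell_{it}(x)&\ge(kM_{\delta,it}-E_{\delta,it})x-4\sigma\delta M_{\delta,it}.\label{lin1}
\end{align}
\end{lem}
\begin{proof}
We have $|Z_{0,it}-x|\ge E_{it}(Z_{0,it}-x)=|Z_{0,it}|-E_{it}x$. This proves \eqref{lin0}, and also \eqref{lin1} when $M_{\delta,it}=0$. If $M_{\delta,it}=1$, then $E_{\delta,it}=0$ and $\ell_{it}(x)\ge|x|-2|Z_{0,it}|\ge kx-4\sigma\delta$.
\end{proof}

Fix $U\in\mathbb R^{N\times r}$ and $V\in\mathbb R^{T\times r}$, determined by $L_0$, with orthonormal columns and $L_0=UU^*L_0VV^*$. Call their rows $u_i$ and $v_t$. The next two conditions are not needed for Theorem \ref{t1}.

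\begin{assumption}\label{a2}
$\max_i\|u_i\|\le\nu_U:=\sqrt{\mu r/N}$ and $\max_t\|v_t\|\le\nu_V:=\sqrt{\mu r/T}$.
\end{assumption}

This is the usual incoherence condition, and it forces $\mu\ge1$. We say that the errors are \emph{balanced at level $\delta$} if every row $i$ satisfies
\begin{equation}\label{bal}
\nu_V\Big\|\sum_tE_{\delta,it}v_t\Big\|+\Big\|\sum_t(M_{\delta,it}-\delta)v_tv_t^*\Big\|\le\frac\delta2,\qquad\sum_tM_{\delta,it}\le2\delta T,
\end{equation}
and every column satisfies the analogous inequalities with $(u_i,\nu_U,N)$. Some condition on individual rows is needed for a magnitude-free bound, since $\Lambda$ is too coarse to detect one completely corrupted row.

\begin{lem}\label{l2}
Suppose every $R_{it}$ is uniform on $[-1,1]$.

a) If $\|M_\delta^\pm-\frac\delta2J\|=o_p(\sqrt{NT})$ for each fixed $\delta$ and both signs, then $\EE\Lambda=o(\sqrt{NT})$.

b) Let $(\xi_{js})_{(j,s)\in\mathbb Z^2}$ be independent, and let $\mathcal F_{it}(d)$ be generated by the $\xi_{js}$ with $|j-i|\lor|s-t|\le d$. Suppose that for some $\kappa>2$ and $\bar C$,
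\[
\EE\big(M^\pm_{\delta,it}-\EE[M^\pm_{\delta,it}\mid\mathcal F_{it}(d)]\big)^2\le\bar Cd^{-\kappa}\quad\text{for all }i,t,\delta\text{ and }d\ge1 .
\]
Then $\EE\Lambda\le C\sqrt n$. For nonrandom $U,V$ satisfying Assumption \ref{a2}, balance at level $\delta$ fails with probability at most $C\mu^2r^4n/(\delta^4m^2)$. Here $C$ depends only on $\kappa$ and $\bar C$.
\end{lem}

\begin{rem}
The condition in b) is near-epoch dependence (see Jenish and Prucha, 2012), imposed on indicators only. Independent errors satisfy it. So does $Z_{0,it}=\sum_{j,s}c_{js}\xi_{i-j,t-s}$ with standard Cauchy innovations, if $c_{00}\ne0$ and $\sum_{|j|\lor|s|>d}|c_{js}|=O(d^{-\kappa'})$ for some $\kappa'>2$. Indeed, the sum truncated at distance $d$ has a bounded density, and the remainder $Z'$ is an independent Cauchy variable. Truncation therefore changes a band indicator with probability at most $\EE(1\land C|Z'|)=O(d^{-\kappa'}\log(2d))$.
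\end{rem}

\section{Dual Certificates}\label{s3}

Without independence we cannot use the golfing scheme or symmetrization. We use instead Schur's inequality, which plays a similar part in deterministic matrix completion (Heiman \etal, 2014). It says that
\begin{equation}\label{schur}
K_{it}=\langle x_i,y_t\rangle\ \text{ with }\ \|x_i\|,\|y_t\|\le1\quad\Longrightarrow\quad\|K\circ S\|\le\|S\| .
\end{equation}
To check it, let $x^{k},y^{k}$ collect the $k$th coordinates. Then $f^*(K\circ S)g=\sum_k(f\circ x^k)^*S(g\circ y^k)$, which is at most $\|S\|\|f\|\|g\|$ by the Cauchy--Schwarz inequality.

The next lemma provides a certificate for every factored direction $AB^*$ at once, so the direction may depend on the data. Each entry uses the band that matches the sizes of its two factors.

\begin{lem}\label{l3}
Let Assumption \ref{a1} hold. Let $A$ and $B$ have rows $a_1,\dots,a_N$ and $b_1,\dots,b_T$ of a common dimension, and put $w=\|A\|_F\|B\|_F$. There is a set $\Gamma$ containing $\{(i,t):\|a_i\|\|b_t\|\le\delta_0/4\}$, with $|\Gamma^c|\le16w^2/\delta_0^2$, such that for every $H$,
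\[
\mathcal L(H)\ge\langle\mathcal P_\Gamma(AB^*),H\rangle-3\Lambda\|H\|_*-64\sigma(w+\Lambda)^2 .
\]
\end{lem}
\begin{proof}
Round $\|a_i\|$ and $\|b_t\|$ up to integer powers of two, $p_i$ and $q_t$, leaving zeros unchanged. Then $\|p\|\|q\|\le4w$. The set $\Gamma=\{p_iq_t\le\delta_0\}$ has the stated inclusion, and $\delta_0^2|\Gamma^c|\le\|p\|^2\|q\|^2$.

Let $K_{it}=\langle a_i,b_t\rangle/(p_iq_t)$, with $0/0=0$. For $\delta\le\delta_0$ in $\mathcal D$ let $\Gamma_\delta=\{p_iq_t=\delta\}$. Inequality \eqref{schur} applies to $K$. It also applies to the indicator of $\Gamma_\delta$, which equals $\sum_{j\in\mathbb Z}\mathbf 1(p_i=2^j)\mathbf 1(q_t=2^{-j}\delta)$. Hence
\[
W=E-\sum_{\delta\le\delta_0}\mathcal P_{\Gamma_\delta}\big[M_\delta^+-M_\delta^-+K\circ(M_\delta-\delta J)\big]
\]
has $\|W\|\le3\Lambda$. Apply \eqref{lin1} with $k=K_{it}$ on each $\Gamma_\delta$, and \eqref{lin0} elsewhere. Since $\delta K=AB^*$ on $\Gamma_\delta$, and $AB^*$ vanishes where $p_iq_t=0$,
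\[
\mathcal L(H)\ge\langle\mathcal P_\Gamma(AB^*)-W,H\rangle-4\sigma\sum_{\delta\le\delta_0}p^*(\mathcal P_{\Gamma_\delta}M_\delta)q .
\]
Writing $M_\delta=\delta J+(M_\delta-\delta J)$ bounds the last sum by $\|p\|^2\|q\|^2+\Lambda\|p\|\|q\|\le16(w+\Lambda)^2$.
\end{proof}

\section{Optimality Conditions}\label{s4}

In this section Assumption \ref{a1} holds and $L_0$ is feasible in \eqref{est}. Write
\[
H=\hat L-L_0,\qquad h=\|H\|_F,\qquad P=I-UU^*,\qquad Q=I-VV^* .
\]
All our bounds are trivial when $h=0$, so we assume $h>0$. We first combine Lemma \ref{l3} with the standard cone argument (Negahban and Wainwright, 2011).

\begin{lem}\label{l4}
If $\lambda\le1/(3\Lambda)$, then $\|H\|_*\le5\sqrt r\,h$. Moreover, for all $A,B,w,\Gamma$ as in Lemma \ref{l3},
\begin{equation}\label{master}
\langle\mathcal P_\Gamma(AB^*),H\rangle\le3\sqrt r\,h/\lambda+64\sigma(w+\Lambda)^2 .
\end{equation}
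\end{lem}
\begin{proof}
The matrix $H-PHQ$ has rank at most $2r$ and Frobenius norm at most $h$. Also $\|L_0+PHQ\|_*=\|L_0\|_*+\|PHQ\|_*$. Optimality of $\hat L$ therefore gives
\[
\lambda\mathcal L(H)\le\|L_0\|_*-\|\hat L\|_*\le2\|H-PHQ\|_*-\|H\|_*\le3\sqrt r\,h-\|H\|_* .
\]
By \eqref{lin0}, $\mathcal L(H)\ge-\Lambda\|H\|_*$, which yields the first claim. The display also gives $\mathcal L(H)+3\Lambda\|H\|_*\le3\sqrt r\,h/\lambda$, and Lemma \ref{l3} yields the second.
\end{proof}

Inequality \eqref{master} says nothing about the entries outside $\Gamma$. To control them without using $\alpha$, we show that each row satisfies an approximate optimality condition of its own. Let $\hat U\hat\Sigma\hat V^*$ be a compact singular value decomposition of $\hat L$. Put $\hat A=P\hat U\hat\Sigma^{1/2}$ and $\hat B=Q\hat V\hat\Sigma^{1/2}$, with rows $\hat a_i$ and $\hat b_t$. Then $\hat A\hat B^*=PHQ$.

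\begin{lem}\label{l5}
Under Assumption \ref{a2}, $\|\hat A\hat A^*\|_F\le h$ and $\|\hat B\hat B^*\|_F\le h$. There is $\eta\in\mathbb R^N$ with $\|\eta\|\le2\nu_Uh$ such that
\begin{equation}\label{row}
\|\hat a_i\|^2+\lambda\sum_t\ell_{it}(H_{it})\le\eta_i\qquad\text{for every }i .
\end{equation}
The analogous statement holds for columns.
\end{lem}
\begin{proof}
The first-order condition for \eqref{est} reads $G=\lambda S-O$. Here $G$ is a subgradient of $\|\cdot\|_*$ at $\hat L$, $S$ is a subgradient of $\|\cdot\|_1$ at $Z_0-H$, and $O$ is in the normal cone of the constraint set at $\hat L$. That set is a product of intervals and contains $L_0$, so $O_{it}H_{it}\ge0$. Convexity of $|\cdot|$ gives $S_{it}H_{it}\le-\ell_{it}(H_{it})$. Hence
\[
(HG^*)_{ii}\le-\lambda\sum_t\ell_{it}(H_{it}).
\]

A subgradient of the nuclear norm satisfies $\|G\|\le1$, $G\hat V=\hat U$ and $G^*\hat U=\hat V$. Since $P\hat L=PH$ and $\hat LQ=HQ$, it follows that
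\[
\hat A\hat A^*=PHG^*P,\qquad\hat B\hat B^*=QG^*HQ .
\]
This proves the two norm bounds. It also proves \eqref{row}, with $\eta$ the diagonal of
\[
PHG^*P-HG^*=-UU^*HG^*-PHG^*UU^* .
\]
For any $N\times N$ matrix $X$ we have $|(UU^*X)_{ii}|\le\nu_U\|Xe_i\|$, and so
\begin{equation}\label{diag}
\|\operatorname{diag}(UU^*X)\|\le\nu_U\|X\|_F .
\end{equation}
Applying this to the first term and to the transpose of the second gives $\|\eta\|\le2\nu_Uh$.
\end{proof}

We deduce that $H$ cannot concentrate on a few rows or columns. With $C_0=10^5$, consider penalties in the range
\begin{equation}\label{range}
\frac{C_0\,\mu r^{3/2}}{\delta_0\sqrt{NT}}\le\lambda\le\frac{\delta_0}{C_0\sqrt{\mu r}\,\Lambda}.
\end{equation}

\begin{lem}\label{l6}
Suppose Assumption \ref{a2} and \eqref{range} hold, and the errors are balanced at level $\delta_0$.

a) There are $A^\circ,B^\circ$ with $\|PHQ-A^\circ B^{\circ*}\|_F\le h/5$ and $\|A^\circ\|_F\|B^\circ\|_F\le3\sqrt{\mu r}\,h$, whose rows satisfy $\|a_i^\circ\|\|b_t^\circ\|\le800\nu_U\nu_Vh$.

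b) Let $z_i=V^*H_i$ and $\mathcal I=\{i:\|z_i\|>32\sigma\delta_0T\nu_V\}$. Then $\sum_{i\in\mathcal I}\|z_i\|^2\le h^2/100$. The analogous statement holds for columns.
\end{lem}
\begin{proof}
a) For a set $\mathcal J$ of rows let $s(\mathcal J)=\sum_{i\in\mathcal J}\|\hat a_i\|^2$. Sum \eqref{row} over $\mathcal J$ and use \eqref{lin0}, Lemma \ref{l4} and \eqref{range}:
\[
s(\mathcal J)\le\lambda\Lambda\|H\|_*+2\nu_U\sqrt{|\mathcal J|}\,h\le h/400+2\nu_U\sqrt{|\mathcal J|}\,h .
\]
Taking all rows gives $\|\hat A\|_F^2\le3\sqrt{\mu r}\,h$. Now take $\mathcal J=\{i:\|\hat a_i\|^2>800\nu_U^2h\}$. Then
\[
2\nu_U\sqrt{|\mathcal J|}\,h\le2\sqrt{s(\mathcal J)h/800}\le s(\mathcal J)/2+h/400,
\]
so $s(\mathcal J)\le h/100$. Let $A^\circ$ be $\hat A$ with these rows set to zero, and define $B^\circ$ in the same way. Lemma \ref{l5} gives $\|\hat A\|^2,\|\hat B\|^2\le h$. Therefore
\[
\|\hat A\hat B^*-A^\circ B^{\circ*}\|_F\le\|\hat A-A^\circ\|_F\|\hat B\|+\|A^\circ\|\|\hat B-B^\circ\|_F\le h/5 .
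\]

b) Let $K_{it}=\langle z_i,v_t\rangle/(\nu_V\|z_i\|)$ for $i\in\mathcal I$, and $K_{it}=0$ otherwise. Put $W=E_{\delta_0}-K\circ(M_{\delta_0}-\delta_0J)$. Then $\|W\|_\infty\le2$, and $\|W\|\le3\Lambda$ by \eqref{schur}. For $i\in\mathcal I$, \eqref{lin1} and \eqref{bal} give
\begin{equation}\label{rowlow}
\sum_t\ell_{it}(H_{it})\ge\frac{\delta_0\|z_i\|}{\nu_V}-\langle W_i,H_i\rangle-8\sigma\delta_0^2T\ge\frac{3\delta_0\|z_i\|}{4\nu_V}-\langle W_i,H_i\rangle .
\end{equation}
Split $\langle W_i,H_i\rangle$ into three parts according to $H=HVV^*+UU^*HQ+\hat A\hat B^*$.
\begin{itemize}
\item The first is $\langle V^*W_i,z_i\rangle$, which is at most $\delta_0\|z_i\|/(2\nu_V)$ by \eqref{bal}.
\item The second is $\eta_i':=(UU^*HQW^*)_{ii}$. By \eqref{diag}, $\|\eta'\|\le3\nu_U\Lambda h\le\nu_Uh/\lambda$.
\item The third is $\langle\hat a_i,\hat B^*W_i\rangle\le\|\hat a_i\|^2/\lambda+\eta_i''$, where
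\[
0\le\eta_i'':=\tfrac\lambda4W_i^*\hat B\hat B^*W_i\le\tfrac\lambda2\sqrt T\,\|\hat B\hat B^*W_i\| .
\]
Thus $\|\eta''\|\le\frac\lambda2\sqrt T\|W\|\|\hat B\hat B^*\|_F\le\frac32\lambda\Lambda\sqrt T\,h$.
\end{itemize}
Insert these bounds in \eqref{rowlow} and use \eqref{row}. The terms $\|\hat a_i\|^2/\lambda$ cancel, leaving $\delta_0\|z_i\|/(4\nu_V)\le\eta_i/\lambda+\eta_i'+\eta_i''$ for $i\in\mathcal I$. By \eqref{range},
\[
\Big(\sum_{i\in\mathcal I}\|z_i\|^2\Big)^{1/2}\le\frac4{\delta_0}\Big(\frac{3\nu_U\nu_V}\lambda+\frac32\lambda\Lambda\sqrt{\mu r}\Big)h\le\frac{18h}{C_0}.\qedhere
\]
\end{proof}

\section{Main Results}\label{s5}

The first theorem places no restriction on the singular vectors of $L_0$, or on the relation between $L_0$ and $Z_0$.

\begin{thm}\label{t1}
Let Assumption \ref{a1} hold, $\|L_0-L_c\|_\infty\le\alpha<\infty$ and $0<\lambda\le1/(3\Lambda)$. Then every solution of \eqref{est} satisfies
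\[
\|\hat L-L_0\|_F^2\le\frac C{\lambda^2}\Big(\frac{\alpha^2r^2}{\delta_0^2}+\sigma^2r^3\Big).
\]
\end{thm}
\begin{proof}
Define $\varepsilon$ by $1/\varepsilon=10^4(\alpha\sqrt r/\delta_0+\sigma r)$. A singular value decomposition gives $\varepsilon H=AB^*$ with $w=\varepsilon\|H\|_*\le5\varepsilon\sqrt r\,h$. Since $\|H\|_\infty\le2\alpha$,
\[
\|\mathcal P_{\Gamma^c}H\|_F^2\le64\alpha^2w^2/\delta_0^2\le h^2/10 .
\]
The left side of \eqref{master} is thus at least $0.9\,\varepsilon h^2$. On its right side,
\[
64\sigma(w+\Lambda)^2\le128\sigma w^2+128\sigma\Lambda^2\le0.32\,\varepsilon h^2+15\sigma/\lambda^2 .
\]
So $x=\varepsilon\lambda h$ satisfies $x^2/2\le3\sqrt r\,x+1$, and $x\le7\sqrt r$. This is the claim.
\end{proof}

\begin{rem}
If $r,\alpha,\sigma,\delta_0$ are fixed, Lemma \ref{l2} a) and Theorem \ref{t1} give consistency for a suitable $\lambda$ whenever no band indicator contains a pervasive factor. No mixing condition is involved.
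\end{rem}

Under incoherence, $\alpha$ disappears from the bound.

\begin{thm}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, let the errors be balanced at level $\delta_0$, and let $\lambda$ satisfy \eqref{range}. If $\|L_0-L_c\|_\infty\le\alpha\le\infty$, then every solution of \eqref{est} satisfies
\[
\|\hat L-L_0\|_F^2\le C\sigma^2\mu^2r^3/\lambda^2 .
\]
\end{thm}
\begin{proof}
Put $\varepsilon=30\sqrt r/(\lambda h)$. It suffices to show $\sigma\varepsilon\mu r>10^{-5}$, so suppose the opposite.

Consider any $A,B$ with $\|A\|_F\|B\|_F\le3\sqrt{\mu r}\,h$ and $\varepsilon\|a_i\|\|b_t\|\le\delta_0/4$ for all $(i,t)$. Apply \eqref{master} to $(\varepsilon A,B)$. The set $\Gamma^c$ is empty and $\Lambda\le\varepsilon h$, so
\begin{equation}\label{test}
\langle AB^*,H\rangle\le h^2/10+1024\,\sigma\varepsilon\mu r\,h^2\le h^2/5 .
\end{equation}

The pair $(A^\circ,B^\circ)$ of Lemma \ref{l6} a) qualifies, because $800\varepsilon\nu_U\nu_Vh\le24000\,\delta_0/C_0$ by \eqref{range}. Hence
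\[
\|PHQ\|_F^2=\langle PHQ,H\rangle\le\langle A^\circ B^{\circ*},H\rangle+h^2/5\le0.4\,h^2 .
\]
Next take $a_i=z_i\mathbf 1(i\notin\mathcal I)$ and $B=V$. This pair qualifies because $\|A\|_F\|B\|_F\le\sqrt r\,h$ and $\varepsilon\|a_i\|\|v_t\|\le32\delta_0\sigma\varepsilon\mu r$. Then \eqref{test} reads $\sum_{i\notin\mathcal I}\|z_i\|^2\le h^2/5$. With Lemma \ref{l6} b) we get $\|HV\|_F^2\le0.21\,h^2$. By symmetry, $\|U^*H\|_F^2\le0.21\,h^2$. Therefore
\[
h^2\le\|HV\|_F^2+\|U^*H\|_F^2+\|PHQ\|_F^2\le0.82\,h^2,
\]
a contradiction.
\end{proof}

At the largest $\lambda$ in \eqref{range}, this bound has order $\sigma^2\mu^3r^4\Lambda^2/\delta_0^2$. We now remove the factor $\mu^3r$ by locating a narrow box that contains $L_0$. Given an upper bound $\bar\Lambda$ on $\Lambda$ and a level $\delta\in\mathcal D$, proceed as follows.
\begin{enumerate}
\item Compute $\hat L$ from \eqref{est} with $\alpha=\infty$ and $\lambda=\delta_0/(C_0\sqrt{\mu r}\,\bar\Lambda)$.
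\item Set $\tilde L_{it}=c_i^*\hat Ld_t$, where
\[
c_i\in\arg\min_{\|c\|\le\nu_U}\|Y^*e_i-\hat L^*c\|_1,\qquad d_t\in\arg\min_{\|d\|\le\nu_V}\|Ye_t-\hat Ld\|_1 .
\]
\item Compute $\check L$ from \eqref{est} with $L_c=\tilde L$, $\alpha=33\sigma\mu r\delta$ and $\lambda=1/(3\bar\Lambda)$.
\end{enumerate}
Every step is convex. Row-wise and column-wise quantile regressions after a penalized first stage are used by Wang \etal(2022), with sample splitting and strong factors. Regressing on $\hat L$ itself under a norm constraint lets us avoid both.

\begin{thm}\label{t3}
There is an absolute constant $C_1$ with the following property. Let Assumptions \ref{a1} and \ref{a2} hold, let $\Lambda\le\bar\Lambda$, and let the errors be balanced at levels $\delta_0$ and $\delta$, where
\begin{equation}\label{level}
\frac{C_1\mu^2r^{5/2}\bar\Lambda}{\delta_0\sqrt{NT}}\le\delta^2\le\frac{\delta_0^2}{\mu^2r}.
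\end{equation}
Then
\[
\|\check L-L_0\|_F^2\le C\sigma^2r^3\bar\Lambda^2,\qquad\|\check L-L_0\|_\infty\le66\,\sigma\mu r\delta .
\]
\end{thm}
\begin{proof}
If $C_1\ge C_0^2$, then \eqref{level} implies that the penalty in Step 1 satisfies \eqref{range}. By Theorem \ref{t2}, $h=\|\hat L-L_0\|_F\le C\sigma\mu^{3/2}r^2\bar\Lambda/\delta_0$.

Fix $i$. The vector $c=UU^*e_i$ is feasible in Step 2 and has $L_0^*c=L_0^*e_i$. For any feasible $c$, replacing $\hat L$ by $L_0$ changes the objective by at most $\sqrt T\nu_Uh$. Write $L_0^*(c_i-e_i)=Vz$. Optimality of $c_i$ then gives
\[
\sum_t\ell_{it}(v_t^*z)\le2\sqrt T\nu_Uh .
\]
If $z\ne0$, apply \eqref{lin1} with $k=v_t^*z/(\nu_V\|z\|)$ and use \eqref{bal}. This bounds the same sum below by $\delta\|z\|/(2\nu_V)-8\sigma\delta^2T$. Consequently
\[
\nu_V\|L_0^*(c_i-e_i)\|\le16\sigma\mu r\delta+\frac{4(\mu r)^{3/2}h}{\delta\sqrt{NT}} .
\]
The same bound holds for $\nu_U\|L_0(d_t-e_t)\|$. Now
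\[
\tilde L_{it}-L_{0,it}=c_i^*(\hat L-L_0)d_t+(c_i-e_i)^*L_0d_t+(UU^*e_i)^*L_0(d_t-e_t),
\]
and the first term is at most $\nu_U\nu_Vh$ in absolute value. Hence, by \eqref{level} with $C_1$ large,
\[
\|\tilde L-L_0\|_\infty\le32\sigma\mu r\delta+\frac{9(\mu r)^{3/2}h}{\delta\sqrt{NT}}\le33\sigma\mu r\delta .
\]
So $L_0$ is feasible in Step 3, which proves the $\ell_\infty$ bound. Theorem \ref{t1} is deterministic and applies to the data-dependent center $\tilde L$. Since $\alpha/\delta_0\le33\sigma\sqrt r$ by \eqref{level}, it gives the Frobenius bound.
\end{proof}

\begin{cor}\label{c1}
Let Assumption \ref{a1} hold with fixed $\sigma$ and $\delta_0$, and with $R$ as in Lemma \ref{l2} b) and independent of $L_0$. Let Assumption \ref{a2} hold with probability approaching one. Suppose $N\asymp T$, $\omega\to\infty$ and $\omega^2\mu^8r^7=o(N)$. Take $\bar\Lambda=\omega\sqrt N$ and the smallest $\delta\in\mathcal D$ satisfying \eqref{level}. Then, with probability approaching one,
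\[
\frac1{NT}\|\check L-L_0\|_F^2\le C\frac{\omega^2r^3}N,\qquad\|\check L-L_0\|_\infty\le C\Big(\frac{\omega^2\mu^8r^9}N\Big)^{1/4},
\]
where $C$ depends only on $\sigma,\delta_0,\kappa,\bar C$ and the bounds on $N/T$.
\end{cor}
\begin{proof}
For large $N$ such a $\delta$ exists, and $\delta^4\asymp\omega^2\mu^4r^5/N$. By Lemma \ref{l2} b) and Markov's inequality, $\PP(\Lambda>\bar\Lambda)\le C/\omega$. Given an incoherent $L_0$, balance fails at level $\delta$ or $\delta_0$ with probability at most $C/\omega^2$. Apply Theorem \ref{t3}.
\end{proof}

\begin{rem}
Bai and Feng assume $\mu>\log N$ and $\mu^{11}r^9=o(N)$. Their setting is therefore covered by Corollary \ref{c1} for any $\omega\to\infty$ with $\omega\le\mu$, and both bounds tend to zero. Their condition $\alpha\mu r=o(N^{1/3})$ is not needed. Their penalty $\lambda\asymp\mu^{1/3}N^{-2/3}$ also satisfies \eqref{range} with probability approaching one. So even for their estimator with their tuning, Theorem \ref{t2} improves \eqref{BF} to $C\mu^{4/3}r^3N^{-2/3}$.
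\end{rem}

\section{Lower Bounds}\label{s6}

Let $\mathcal C$ be the class of joint laws of $(L_0,Z_0,R)$ such that $\operatorname{rank}(L_0)\le r$, $\|L_0\|_\infty\le\alpha$, Assumption \ref{a1} holds with $\sigma$ and $\delta_0=1/4$, each $R_{it}$ is uniform on $[-1,1]$, and $\EE\Lambda\le\bar\Lambda$. Put $\theta=\bar\Lambda^2/(NT)$. By Theorem \ref{t1} and Markov's inequality, Bounded PCP with $\lambda=1/(30\bar\Lambda)$ has mean squared error at most $C(\alpha^2r^2+\sigma^2r^3)\theta$, with probability at least $0.9$ under every law in $\mathcal C$.

Call a number $\psi$ \emph{unavoidable} if for every estimator $L(Y)$ there is a law in $\mathcal C$ under which $\|L(Y)-L_0\|_F^2/(NT)\ge\psi$ with probability at least $1/4$.

\begin{thm}\label{t4}
There are absolute constants $c$ and $C_2$ such that the following hold whenever $\alpha,\sigma>0$ and $\bar\Lambda\ge C_2\sqrt n$.

a) The error $c\min\{\alpha^2,(\alpha\lor\sigma)^2r^2\theta\}$ is unavoidable, even with $L_0$ nonrandom.

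b) Fix $r\ge4$, $\alpha$ and $\sigma$, and let $N,T\to\infty$ with $\theta\to0$. Then $c\,\sigma^2r^3\theta/\log^2r$ is unavoidable for all large $N,T$. If $N\asymp T$, the laws used satisfy the hypotheses of Theorem \ref{t3} on incoherence and balance, with $\mu=2$ and any fixed level $\delta\le1/4$, with probability approaching one.
\end{thm}

The proof is in the Appendix.

\begin{rem}
By a), Theorem \ref{t1} is optimal up to a constant, jointly in all parameters, when $\alpha\ge\sigma\sqrt r$ and $r^2\theta\le1$. By b), the exponent 3 in Theorems \ref{t1} and \ref{t3} cannot be lowered. The construction for b) lets the errors depend on $L_0$, as our upper bounds allow. We do not claim that the exponent 3 is necessary when the two are independent.
\end{rem}

\section{Conclusion}\label{s7}

The accuracy of Bounded PCP is governed by the operator norms of the quantile band indicators, whatever dependence produces them. With incoherence and balanced errors, the magnitude of the low-rank component plays no role, and refitting gives entrywise consistency. The cost of general dependence is a cubic factor in the rank.

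Three questions remain. A factor $\log^2r$ separates the upper and lower bounds. We have not shown that the $\ell_\infty$ rate is optimal. Finally, the tuning uses upper bounds on $\Lambda,\sigma,\mu,r$ and a valid $\delta_0$, and a data-driven choice would be useful.

\appendix
\section*{Appendix}

We use one random matrix estimate. Let $X$ have at most $n'$ rows and at most $n'$ columns, and independent centered entries with $|X_{it}|\le1$ and $\EE X_{it}^2\le v\le1$. Then
\begin{equation}\tag{A1}\label{A1}
\EE\|X\|^2\le Cn'\sqrt v .
\end{equation}
Indeed, Lata{\l}a (2005) shows that for independent centered entries,
\[
\EE\|X\|\le C\Big[\max_i\Big(\sum_t\EE X_{it}^2\Big)^{1/2}+\max_t\Big(\sum_i\EE X_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}\EE X_{it}^4\Big)^{1/4}\Big],
\]
which is at most $C\sqrt{n'}\,v^{1/4}$. Let $X'$ be an independent copy and let $f,g$ be leading singular vectors of $X$. Replacing $X_{it}$ by $X'_{it}$ lowers $\|X\|$ by at most $|f_ig_t||X_{it}-X'_{it}|$. The Efron--Stein inequality then gives $\operatorname{Var}\|X\|\le\EE\max_{i,t}(X_{it}-X_{it}')^2\le4n'\sqrt v$, proving \eqref{A1}.

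\subsection*{Proof of Lemma \ref{l2}}
Let $X=M_\delta^\pm-\frac\delta2J$.

\subsubsection*{Proof of a)}
The variable $\|X\|/\sqrt{NT}$ is at most one, so its mean tends to zero for fixed $\delta$. That mean is also at most $\EE\|X\|_F/\sqrt{NT}\le\sqrt\delta$, which is summable over $\mathcal D$. Dominated convergence finishes the proof.

\subsubsection*{Proof of b)}
We use the usual telescoping decomposition $X=\sum_{l\ge0}X^{(l)}$. Here $X^{(0)}_{it}=\EE[X_{it}\mid\mathcal F_{it}(1)]$, and for $l\ge1$,
\[
X^{(l)}_{it}=\EE[X_{it}\mid\mathcal F_{it}(2^l)]-\EE[X_{it}\mid\mathcal F_{it}(2^{l-1})] .
\]
These entries are centered and bounded by one, with variance at most $\chi_l=\delta\land C2^{-l\kappa}$. As $\kappa>2$, there is $\beta>0$ with $\sum_l2^{l/2}\chi_l^{1/4}\le C\delta^\beta$.

Put $D=2^{l+2}$ and partition $X^{(l)}$ by the residues of $i$ and $t$ modulo $D$. There are at most $(D\land n)^2$ blocks. Each has independent entries and dimensions at most $\lceil n/D\rceil$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, so \eqref{A1} gives $\EE\|X^{(l)}\|^2\le CDn\sqrt{\chi_l}$. Summing over $l$ gives $\EE\|X\|\le C\delta^\beta\sqrt n$. Summing over bands gives $\EE\Lambda\le C\sqrt n$.

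Next let $g_1,\dots,g_T$ be nonrandom vectors in a Euclidean space. For $t$ ranging over one residue class, independence gives $\EE\|\sum_tX^{(l)}_{it}g_t\|^4\le3\chi_l(\sum_t\|g_t\|^2)^2$. Sum over classes and over $l$, using the Minkowski and Cauchy--Schwarz inequalities:
\[
\Big(\EE\Big\|\sum_tX_{it}g_t\Big\|^4\Big)^{1/4}\le C\delta^\beta\Big(\sum_t\|g_t\|^2\Big)^{1/2}.
\]
Both $E_\delta$ and $M_\delta-\delta J$ are signed sums of centered band matrices, so they obey this bound without the factor $\delta^\beta$. Take $g_t=\nu_Vv_t$, then $g_t=v_tv_t^*$ with the Frobenius norm, then $g_t=1/T$. In each case $\sum_t\|g_t\|^2\le\mu r^2/T$. By Markov's inequality, \eqref{bal} fails for a given row with probability at most $C\mu^2r^4/(\delta^4T^2)$. Columns are treated alike, and a union bound completes the proof. \qed

\subsection*{Proof of Theorem \ref{t4}}

\subsubsection*{Proof of a)}
Let $k$ be the largest power of two with $k\le r\land\sqrt m$, and let $\mathsf H$ be a $k\times k$ Hadamard matrix. For positive integers $a\le N/k^2$ and $b\le T/k^2$ define
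\[
F_1=\mathsf H\otimes J_{k\times k}\otimes J_{a\times b},\qquad F_2=-J_{k\times k}\otimes\mathsf H\otimes J_{a\times b},
\]
padded with zeros to size $N\times T$. Both have rank $k$. Put $s=k^2\sqrt{ab}$. Since $F_1\circ F_2=-\mathsf H\otimes\mathsf H\otimes J_{a\times b}$, we have $\|F_1\circ F_2\|=s/k$ and $\langle F_1,F_2\rangle\le0$. In particular $\|F_1-F_2\|_F^2\ge2s^2$.

Let $\gamma=\frac12\land(4\alpha/\sigma)$ and $g(x)=\mathbf 1(|x|\le\gamma)-\mathbf 1(\gamma<|x|\le2\gamma)$. Draw a uniform sign $\zeta$. Given $\zeta$, draw the $R_{it}$ independently with densities $\frac12[1+\zeta F_{1,it}F_{2,it}\,g(x)]$ on $[-1,1]$. Each $R_{it}$ is marginally uniform. Center the band matrices at their conditional means and apply \eqref{A1}. Since $\frac12\int|g|=2\gamma$,
\[
\EE\Lambda\le C\sqrt n+2\gamma s/k .
\]

Set $Z_{it}=\sigma R_{it}/2$ if $|R_{it}|\le1/2$, and $Z_{it}=(\sigma+4\alpha)R_{it}$ otherwise. Consider the two models
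\[
(L_0,Z_0)=(\alpha F_1,\ Z),\qquad(L_0,Z_0)=\big(\alpha F_2,\ Z+\alpha(F_1-F_2)\mathbf 1(\zeta=1)\big).
\]
Their errors differ only where $\zeta=1$ and $F_{1,it}F_{2,it}=-1$. There $|R_{it}|>\gamma$ almost surely, so $|Z_{it}|>2\alpha$. Adding $\pm2\alpha$ then keeps the sign and at most doubles the magnitude. Thus both models satisfy Assumption \ref{a1} with the same $R$. They produce the same $Y$ when $\zeta=1$. So under one of them, any given estimator has squared Frobenius error at least $\alpha^2s^2/2$ with probability at least $1/4$.

Choose $a,b$ to maximize $s$ subject to $s\le k\bar\Lambda/(4\gamma)$. For $C_2$ large, $a=b=1$ is admissible and $\EE\Lambda\le\bar\Lambda$. Raising $a$ or $b$ by one at most doubles $s^2$, so $s^2\ge c\min\{NT,k^2\bar\Lambda^2/\gamma^2\}$. Either $k\ge r/2$, or $k\ge\sqrt m/2$ and then $k\bar\Lambda\ge\sqrt{NT}$. In both cases $s^2\ge c\min\{NT,r^2\bar\Lambda^2/\gamma^2\}$. Since $\alpha/\gamma\ge(\alpha\lor\sigma)/4$, the claim follows.

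\subsubsection*{Proof of b)}
\emph{Step 1: kernels on the sphere.} Let $x_1,\dots,x_N,y_1,\dots,y_T$ be independent and uniform on the unit sphere of $\mathbb R^r$. Put $\tau_{it}=\langle x_i,y_t\rangle$, and let $\tau$ have their common law. We use the cap bound $\PP(\tau>s)\le e^{-rs^2/2}$ for $s\ge0$ (Ball, 1997) and two facts from Atkinson and Han (2012, Chapter 2).

First, the normalized Gegenbauer polynomials satisfy $p_d(x)=\EE(x+\mathrm i\sqrt{1-x^2}\,\vartheta)^d$, where $\vartheta$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. Hence on $[-1,1]$ we have $|p_d|\le1$ and
\begin{equation}\tag{A2}\label{A2}
p_1(x)=x,\qquad p_2(x)=\frac{rx^2-1}{r-1},\qquad|p_d(x)|\le C(|x|^3+r^{-3/2})\quad(d\ge3).
\end{equation}
Second, by the Funk--Hecke formula, a bounded $f$ has the $L^2$ expansion
\[
f(\langle x,y\rangle)=\sum_{d\ge0}\EE[f(\tau)p_d(\tau)]\sum_l\phi_{dl}(x)\phi_{dl}(y)
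\]
in orthonormal spherical harmonics $\phi_{dl}$.

Suppose $\EE f(\tau)=1$ and put $\beta(f)=\sup_{d\ge1}|\EE f(\tau)p_d(\tau)|$. Then
\begin{equation}\tag{A3}\label{A3}
\limsup_{N,T\to\infty}\ \EE\big\|(f(\tau_{it})-1)_{i,t}\big\|/\sqrt{NT}\le\beta(f).
\end{equation}
To see this, truncate the expansion at a fixed degree. The empirical Gram matrices of the finitely many harmonics converge to the identity, so the truncated part contributes at most $\beta(f)$. The rest contributes at most its $L^2$ norm, by comparison with the Frobenius norm, and this can be made arbitrarily small.

\emph{Step 2: one-sided densities with small $\beta$.} For each integer power of two $s$ we construct a bounded $f_s\ge0$, with $\EE f_s(\tau)=1$, that vanishes to the right of $s$. For $s\ge1$ take $f_s=1$. For $s<1$ let $s_*=2\sqrt{(\log r)/r}$ and distinguish three cases.
\begin{itemize}
\item If $s>s_*$, take $f_s(x)=\mathbf 1(x\le s)/\PP(\tau\le s)$. Then $\beta(f_s)\le2\PP(\tau>s)\le2/r^2$.
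\item If $2/r\le s\le s_*$, put $u=s\land r^{-1/2}$. Start from the law with mass $1/(1+ru^2)$ at $u$ and the rest at $-1/(ru)$. It has mean zero, second moment $1/r$, and third absolute moment at most $2/(r^2u)$. By \eqref{A2}, the integral of every $p_d$ with $d\ge1$ is at most $C/(r^2u)$ in absolute value.
\item If $s<2/r$, start from the point mass at zero. The corresponding bound is $C/r$.
\end{itemize}
In the last two cases, spread each atom over a short interval to its left, and let $f_s$ be the density of the result with respect to the law of $\tau$. By \eqref{A2}, the bounds persist up to a constant factor, uniformly in $d$. Use the same function for all $s<2/r$. Then only finitely many distinct functions occur, so they have a common bound $C(r)$. Summing the three cases gives
\begin{equation}\tag{A4}\label{A4}
\sum_ss\,\beta(f_s)\le C(\log r)/r^2 .
\end{equation}

\emph{Step 3: the model.} Choose $\rho$ so that $\rho/\sigma$ is the largest power of two not exceeding $c_1r^2\sqrt\theta/\log r$, where $c_1$ is a small absolute constant. Then $\rho\to0$. With independent uniform signs $\zeta_{it}$, set
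\[
L_{0,it}=\rho\tau_{it},\qquad Y_{it}=\rho\,\zeta_{it}|\tau_{it}|,\qquad Z_{0,it}=2\rho\,\zeta_{it}\,(-\zeta_{it}\tau_{it})_+ .
\]
Thus $Y=L_0+Z_0$ and $\operatorname{rank}(L_0)\le r$, and eventually $\|L_0\|_\infty\le\alpha$.

Put $s_\delta=\sigma\delta/(2\rho)$. Given $(x,y,\zeta)$, draw the $R_{it}$ independently with signs $\zeta_{it}$. For $\delta\le1/4$ in $\mathcal D$, place $|R_{it}|$ uniformly in $(\delta,2\delta]$ with probability $\delta f_{s_\delta}(-\zeta_{it}\tau_{it})$. With the remaining probability, place it uniformly in $(1/2,1]$. This is possible for large $N,T$, since the listed probabilities sum to at most $1/2+2C(r)\rho/\sigma$.

Each $R_{it}$ is marginally uniform. If $|R_{it}|\in(\delta,2\delta]$ with $\delta\le1/4$, then $-\zeta_{it}\tau_{it}\le s_\delta$, so $|Z_{0,it}|\le\sigma\delta\le\sigma|R_{it}|$. Hence Assumption \ref{a1} holds.

Given $(x,y)$, the entries of $R$ are independent, and $M^\pm_{\delta,it}$ has mean $\frac\delta2f_{s_\delta}(\mp\tau_{it})$ for $\delta\le1/4$. For each sign, the deviation of the mean from $\delta/2$ at $\delta=1/2$ is minus the sum of the deviations at the other levels. By \eqref{A1}, the fluctuations around the conditional means contribute at most $C\sqrt n\,[1+(C(r)\rho/\sigma)^{1/4}]$ to $\EE\Lambda$. The conditional means are bounded by \eqref{A3} and \eqref{A4}, which apply to $-\tau$ as well by symmetry. Since only finitely many $f_s$ occur, for large $N,T$,
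\[
\EE\Lambda\le C\sqrt n+C\,\frac\rho\sigma\,\frac{\log r}{r^2}\sqrt{NT}\le\bar\Lambda,
\]
provided $c_1$ is small and $C_2$ is large. The law therefore belongs to $\mathcal C$.

\emph{Step 4: the error.} Replacing every $x_i$ by $-x_i$ leaves $Y$ unchanged and reverses the sign of $L_0$. So any estimator has $\|L(Y)-L_0\|_F\ge\|L_0\|_F$ with probability at least $1/2$. The $\tau_{it}$ are pairwise independent with $\EE\tau^2=1/r$. Thus, with probability approaching one,
\[
\frac{\|L_0\|_F^2}{NT}\ge\frac{\rho^2}{2r}\ge c\,\frac{\sigma^2r^3\theta}{\log^2r}.
\]

Finally, $(r/N)\sum_ix_ix_i^*$ and $(r/T)\sum_ty_ty_t^*$ converge to the identity, which gives Assumption \ref{a2} with $\mu=2$. For fixed $\delta\le1/4$ we eventually have $f_{s_\delta}=1$. The pairs $(E_{\delta,it},M_{\delta,it})$ are then i.i.d., independent of $L_0$, and distributed as under independent uniform $R_{it}$. Lemma \ref{l2} b) gives balance at level $\delta$ when $N\asymp T$. \qed

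\end{document}
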